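# Lower Bounds for Quadratic Systems of Equations That Are Well-Conditioned along Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bianchini, Fanelli, and Gori estimate that their canonical gradient descent reduces the residual of $n$ quadratic equations in $n$ unknowns by a fixed factor in $O(k^2)$ steps, $k$ being the condition number of the Jacobian along the descent. For linear systems, conjugate gradients lower $k^2$ to $k$. We prove that the exponent cannot be lowered for quadratic systems. We assume that the system is accessed through exact values and Jacobians, and that the bounds on the Jacobian and on the Hessian of the error hold in a region which is invariant under short gradient steps. Deterministic algorithms then need $\Theta(\min\{k^2,n\})$ evaluations to halve the residual. For $n\ge k^{10}$, randomized parallel algorithms need $\Omega(k^2)$ rounds unless they perform $\Omega(n/k^8)$ evaluations, whereas $n+1$ evaluations determine the whole system. If the bounds are required on the entire sublevel set, we obtain the same statement with $\Omega(k)$ rounds. The hard systems are Rosenbrock chains concealed by a small random quadratic term.

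**Index Terms**—Computational complexity, lower bounds, quadratic systems of equations, parallel processing, randomized algorithms.

## 1 INTRODUCTION

A system of equations $F(x)=0$ can be solved by descending the error $E=\frac12\|F\|^2$, and the cost of doing so is governed by the condition number $k$ of the Jacobian. Bianchini, Fanelli, and Gori [1] derived a canonical gradient descent from terminal attractor dynamics. Its restarted version gains a fixed factor in $O(k^2)$ steps. They prove this for linear systems and give the same estimate for quadratic systems, with $k$ measured at points reached by the descent. Rates of this kind go back to Polyak [2].

In the linear case, the room for improvement is known. Conjugate gradients on the normal equations take $O(k\log\frac1\varepsilon)$ matrix-vector products to reach relative residual $\varepsilon$, and this is optimal even for randomized algorithms [3]. One might expect a similar gain for quadratic systems, or a larger one from the Newton-type methods with which [1] compares its algorithm.

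Several lower bounds are available for general smooth functions. Carmon, Duchi, Hinder, and Sidford [4] showed that gradient descent is optimal for finding stationary points of functions with Lipschitz gradient. Yue, Fang, and Lin [5] showed that it is optimal among first-order methods under the Polyak–Łojasiewicz inequality. The closest result for equations is due to Yudin and Gasnikov [6]. They prove that the global phase of regularized Gauss-Newton methods is optimal among methods that move in the row span of the Jacobians already seen. Their instance has a single equation; for a nonsingular square Jacobian, that span is the whole space. The instances in [4], [5], [6] satisfy their hypotheses globally, but none is polynomial.

Polynomial instances also raise a specific difficulty. The usual lower bounds against randomized and parallel algorithms [7], [8], [4] use functions that are locally independent of the directions not yet discovered. A polynomial that is locally independent of a direction is independent of it everywhere. In fact, a single Jacobian at a random point can reveal every hidden direction (Remark 4.1).

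In this paper, we show that the factor $k^2$ of [1] is optimal for square quadratic systems that are well-conditioned in a region invariant under gradient descent. The bound holds even if the algorithm receives whole Jacobians and all other computation is free. In high dimension, it also holds against randomization and a number of parallel evaluations proportional to $n/k^8$. To our knowledge, no such bound was known for polynomial systems.

The construction adds a norm equation to the classical chained Rosenbrock equations. Chains of this type are known to slow down particular descent methods [9]. The deterministic argument is the resisting oracle of Nemirovsky and Yudin [10]. For the randomized argument, we take from Simchowitz, El Alaoui, and Recht [11] the idea of planting a signal in Gaussian noise and truncating the likelihood ratio. We also use a second moment computation of the kind developed for spiked tensors [12]. The additional step is to average over the two neighbors of a direction in the chain. This prevents the information about that direction from growing from round to round.

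Section 2 states the assumptions and the upper bound. Section 3 describes the hard system. Deterministic algorithms are treated in Section 4, and randomized parallel algorithms in Section 5. Section 6 contains the conclusions, and all proofs are given in the Appendix.

## 2 WELL-CONDITIONED GRADIENT DESCENT

Let $F:\mathbb R^n\to\mathbb R^n$ have polynomial components of degree at most two. We write $J$ for its Jacobian and $\mathcal H$ for the Hessian of $E=\frac12\|F\|^2$. Norms are Euclidean or spectral unless otherwise indicated. A *problem* is a pair $(F,x_0)$ with $F(x_0)\ne0$.

**Definition 2.1.** *A problem is $k$-conditioned if there are $\sigma>0$ and a closed set $\mathcal D\ni x_0$ such that, with $H=2k^2\sigma^2$, every $x\in\mathcal D$ satisfies:*

(a) *the singular values of $J(x)$ lie in $[\sigma,k\sigma]$;*

(b) $\|\mathcal H(x)\|\le H$;

(c) *$x-\alpha\nabla E(x)\in\mathcal D$ for $0\le\alpha\le1/H$.*

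**Remark 2.1.** Conditions (a) and (b) are the gradient and Hessian estimates of [1, Section 4], and (c) ensures that they remain valid along the descent. Some restriction to a region is unavoidable, since an affine Jacobian that is bounded on $\mathbb R^n$ is constant. A $k$-conditioned problem is also $k'$-conditioned for every $k'\ge k$, with the same $\sigma$ and $\mathcal D$.

The upper bound of [1] takes the following form.

**Proposition 2.1.** *On a $k$-conditioned problem, the canonical iteration*

$$x_{i+1}=x_i-\frac{E(x_0)}{4k^2}\,\frac{\nabla E(x_i)}{\|\nabla E(x_i)\|^2}$$

*reaches $\|F(x_i)\|\le\frac12\|F(x_0)\|$ within $\lceil6k^2\rceil$ steps.*

**Proof.** See the Appendix. □

By restarting, one reaches relative residual $\varepsilon\le\frac12$ in $O(k^2\log\frac1\varepsilon)$ steps. We compare this iteration with the following class of algorithms.

**Definition 2.2.** *An algorithm is given $n,k,\sigma$, and $x_0$. In each round, it chooses finitely many points of $\mathbb R^n$ and receives the exact values of $F$ and $J$ there. Each point counts as one evaluation. The choices and the final output $\hat x$ are measurable functions of the previous answers and, for a randomized algorithm, of an independent random seed. The algorithm succeeds if $\|F(\hat x)\|\le\frac12\|F(x_0)\|$.*

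The points need not belong to $\mathcal D$. The class contains accelerated gradient, Newton-Krylov, Levenberg-Marquardt, Powell hybrid, and Jacobian-based homotopy methods. Bounds on the numbers of rounds and evaluations are enforced on every input, by stopping the algorithm if necessary.

## 3 A CHAINED ROSENBROCK SYSTEM

Let $N\ge10^4$ be a multiple of 100, and let

$$n\ge2N,\qquad 50\sqrt N\le K\le25N,\qquad \delta=\frac1{100},\qquad \eta=\frac1{1000\sqrt N}. \tag{1}$$

Choose orthonormal vectors $u_1,\dots,u_N\in\mathbb R^n$. For $x\in\mathbb R^n$, set

$$z_j=\langle u_j,x\rangle,\qquad p=x-\sum_{j=1}^Nz_ju_j,\qquad g=\|x\|^2-\frac N2,$$

and $r_j=z_{j+1}-z_j^2$ for $1\le j<N$. The system is

$$F(x)=G(x)+W(x,x),\qquad G(x)=g\,u_1+K\sum_{j=1}^{N-1}r_ju_{j+1}+Kp. \tag{2}$$

Here, $W:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is any symmetric bilinear map such that

$$\|W(a,b)\|\le\eta\|a\|\|b\|\quad\text{for all }a,b. \tag{3}$$

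With $m=0.3N$, the starting point is

$$x_0=\sum_{j=1}^m16^{-2^{j-m}}u_j. \tag{4}$$

At $x_0$, the coordinates $z_j$ form a front: a run of values close to one, followed by zeros. The links $r_j=0$ allow the front to slide, and $g=0$ asks it to move from position $0.3N$ to position $0.5N$. Thus, the front must visit $\Theta(N)$ new directions. We shall see that the weight $K=50\sqrt N$ already preserves its shape under gradient descent.

Define

$$\Gamma=\{x:\ \|r\|_\infty\le\delta,\ \|p\|\le\delta,\ |g|\le N/4\},\qquad \mathcal D=\{x\in\Gamma:\ E(x)\le E(x_0)\}.$$

Let $D\in\mathbb R^{(N-1)\times N}$ be the Jacobian of $r$ with respect to $z$, so that $(Dw)_j=w_{j+1}-2z_jw_j$.

**Lemma 3.1.** *At every $x\in\Gamma$:*

(i) *$\|z\|_\infty\le1.01$, and hence $\|D\|$, $\|D\|_\infty$, and $\|D^T\|_\infty$ are at most $3.02$;*

(ii) *each diagonal entry of $DD^T$ is at most $6$ and exceeds the sum of the absolute values of the other entries in its row by at least $0.48$;*

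(iii) *the kernel of $D$ is spanned by a unit vector $\hat v$ with $\langle z,\hat v\rangle\ge1/25$.*

**Proof.** See the Appendix. □

**Theorem 3.1.** *Under (1) and (3), the problem (2), (4) is $60K$-conditioned, with $\sigma=1/15$ and the region $\mathcal D$ above. If $K=25N$, then $\mathcal D$ is the entire sublevel set $\{x:E(x)\le E(x_0)\}$.*

**Proof.** See the Appendix. □

The next lemma shows that the residual cannot be halved without finding late directions of the chain, even outside $\mathcal D$.

**Lemma 3.2.** *Under (1) and (3), suppose that $x\in\mathbb R^n$ satisfies $|z_j|\le\|x\|/N$ for all $j>0.35N$. Then $\|F(x)\|>\frac12\|F(x_0)\|$.*

**Proof.** See the Appendix. □

## 4 THE SPECIAL CASE OF DETERMINISTIC ALGORITHMS

Equation (2) can be rewritten as

$$F(x)=\Big(\|x\|^2-\frac N2\Big)u_1+K\big(x-\langle u_1,x\rangle u_1\big)-K\sum_{j=1}^{N-1}\langle u_j,x\rangle^2u_{j+1}+W(x,x). \tag{5}$$

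The $j$th term of the sum vanishes, together with its Jacobian, when $x$ is orthogonal to $u_j$. Against deterministic algorithms, this allows us to take $W=0$.

**Theorem 4.1.** *There are absolute constants $c,k_0>0$ such that the following holds for $k,n\ge k_0$. The least number of evaluations with which a deterministic algorithm can succeed on all $k$-conditioned problems of dimension $n$ lies between*

$$c\min\{k^2,n\}\qquad\text{and}\qquad\min\{\lceil6k^2\rceil,\ n+1\}.$$

**Proof.** See the Appendix. □

**Remark 4.1 (One random evaluation).** Suppose that $W=0$ and that $u_1$ is known. Then $J(x)$ gives the matrix $M=\sum_jz_ju_{j+1}u_j^T$. For a Gaussian point $x$, all the $z_j$ are nonzero almost surely. The recursion $u_{j+1}=Mu_j/\langle u_j,x\rangle$ then recovers the whole chain. A random rotation alone therefore does not make the system hard for randomized algorithms.

## 5 RANDOMIZED AND PARALLEL ALGORITHMS

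Let $\mathcal T$ be the space of symmetric bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, with the Frobenius inner product of $n\times n\times n$ arrays. We write $a\otimes u\otimes u$ for the map $(x,y)\mapsto\langle u,x\rangle\langle u,y\rangle a$.

Draw a uniformly random orthonormal family $u_1,\dots,u_{N+1}$; the last vector only simplifies the notation. Independently, draw

$$W\sim\mathcal N(0,\nu^2I_{\mathcal T}),\qquad \nu=\frac{\eta}{10\sqrt n}. \tag{6}$$

We give the algorithm $u_1,\dots,u_m$ for free. These determine $x_0$ and the first two terms of (5). The unknown part of the system is

$$Y=W+\sum_{j=1}^{N-1}S_j,\qquad S_j=-K\,u_{j+1}\otimes u_j\otimes u_j.$$

Consider a deterministic algorithm with $T$ rounds and at most $q$ evaluations. Count its output as a point chosen in round $T+1$. Let $P_t$ be the orthogonal projector onto the span of the points chosen in rounds $1,\dots,t$, with $P_0=0$. Put

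$$(\Pi_tY)(x,y)=Y(x,y)-Y\big((I-P_t)x,(I-P_t)y\big).$$

The $\Pi_t$ are orthogonal projectors in $\mathcal T$ with increasing ranges. For $x$ in the range of $P_t$, we have $(\Pi_tY)(x,\cdot)=Y(x,\cdot)$. Hence, $\Pi_1Y,\dots,\Pi_tY$ determine all the answers up to round $t$, and therefore $P_{t+1}$.

We need the standard likelihood formula for adaptive Gaussian measurements.

**Lemma 5.1.** *Let $W$ have law (6). Let $\Pi_1,\Pi_2,\dots$ be orthogonal projectors with increasing ranges, where $\Pi_t$ is a measurable function of the record $Z_{t-1}(W)=(\Pi_1W,\dots,\Pi_{t-1}W)$. For fixed $S\in\mathcal T$, define*

$$L_t(S)=\exp\!\Big(\nu^{-2}\big(\langle\Pi_tS,W\rangle-\tfrac12\|\Pi_tS\|_F^2\big)\Big).$$

*Then every nonnegative measurable $\varphi$ satisfies*

$$\mathbb E\,\varphi(Z_t(W+S))=\mathbb E\big[\varphi(Z_t(W))L_t(S)\big].$$

*In particular, $\mathbb EL_t(S)=1$.*

**Proof.** See the Appendix. □

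### 5.1 Concealing the Chain

Fix a threshold $\tau$ with

$$0<\tau\le\frac1{100B^2},\qquad B=48\cdot10^8K^2N. \tag{7}$$

We call $u_j$ *hidden at time $t$* if $\|P_tu_j\|^2\le\tau$.

**Lemma 5.2.** *Assume (1), (7), and $q+1\le n\tau/20$. Let $m+2\le j\le N$ and $1\le t\le T+1$. The probability that $u_{j-2},\dots,u_N$ are all hidden at time $t-1$, while $u_j$ is not hidden at time $t$, is at most $3e^{-n\tau/25}$.*

**Proof.** See the Appendix. □

The same threshold occurs at both times. Thus, with high probability, the algorithm advances by at most two positions per round. This gives our main result.

**Theorem 5.1.** *There are absolute constants $c,k_0>0$ such that, for all $k\ge k_0$ and $n\ge k^{10}$, there is a distribution on $k$-conditioned problems of dimension $n$ with the following property. Every randomized algorithm that uses at most $ck^2$ rounds and at most $cn/k^8$ evaluations in total succeeds with probability at most $\exp(-cn/k^8)$.*

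**Proof.** See the Appendix. □

**Theorem 5.2.** *Theorem 5.1 remains true, with $ck$ rounds in place of $ck^2$, if the region $\mathcal D$ of Definition 2.1 is required to be the entire sublevel set $\{x:E(x)\le E(x_0)\}$.*

**Proof.** See the Appendix. □

**Remark 5.1 (Parallel implementation).** In [1], parallelism is used inside each gradient computation. Theorem 5.1 shows that evaluating many Jacobians at once does not lower the order of the number of consecutive steps. Some limit on their number is necessary, since $n+1$ evaluations in a single round determine $F$. For fixed $k$, the limit in the theorem has the same order in $n$.

**Remark 5.2 (The constant of [1]).** Let $A_i$ be the Hessian of $F_i$. The step estimate in [1, Section 4] is proportional to $Ck^2$, where

$$C=1+\frac{\|F(x)\|\max_i\|A_i\|}{\|J(x)\|^2}.$$

The difficulty of our instances does not come from this constant. They are chosen so that every entry of every $u_j$ is at most $1/K$ in absolute value. By (5), this gives $\|A_i\|\le2+2+2\eta\le5$. On $\mathcal D$, we have $\|F\|\le N/4$ and $\|J\|\ge K/2$, by (8)–(10) below. Hence, $C\le1+5N/K^2\le1.002$.

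## 6 CONCLUSIONS

For quadratic systems that are well-conditioned in a region invariant under gradient descent, the $O(k^2)$ steps of canonical gradient descent are optimal at fixed precision, once the dimension is large enough. Exact Jacobians, randomization, and parallel evaluations within the limit of Theorem 5.1 do not help. The acceleration available for linear systems is therefore already lost at degree two.

These results count evaluations. They do not bound the arithmetic cost of algorithms that read all the coefficients. We have not shown that the factor $\log\frac1\varepsilon$ due to restarting is necessary. Nor have we determined the least dimension in which the randomized bound holds.

## APPENDIX

### Proof of Proposition 2.1

Write $E_i=E(x_i)$ and $\Delta=E_0/(4k^2)$. Suppose that $x_i\in\mathcal D$ and $E_i>E_0/4$. By (a),

$$\|\nabla E(x_i)\|^2\ge2\sigma^2E_i>\sigma^2E_0/2.$$

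The step size $\Delta/\|\nabla E(x_i)\|^2$ is thus at most $1/H$. By (c), the segment from $x_i$ to $x_{i+1}$ lies in $\mathcal D$. By (b) and Taylor's formula, $E_{i+1}\le E_i-\Delta/2$. The level $E_0/4$ is therefore reached within $\lceil6k^2\rceil$ steps. □

### Proof of Lemma 3.1

On $\Gamma$, we have $N/4\le\|x\|^2\le3N/4$. Also, $z_j\ge-\delta$ for $j\ge2$.

(i) Suppose that $|z_i|>1+\delta$. Since $(1+\delta)^2-\delta>1+\delta$, all later coordinates exceed $1+\delta$. Going backward, if $j\ge2$ and $|z_j|\ge1-2\delta$, then $z_j$ is positive and

$$z_{j-1}^2\ge1-3\delta\ge(1-2\delta)^2.$$

Hence, $|z_j|\ge0.98$ for all $j$, which contradicts $\|x\|^2\le3N/4$. The bounds on $D$ follow from its two nonzero diagonals.

(ii) The $j$th diagonal entry is $1+4z_j^2\le6$. The other nonzero entries of that row are among $-2z_j$ and $-2z_{j+1}$. Since $|z_{j+1}|\le z_j^2+\delta$, the excess is at least

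$$1+2z_j^2-2|z_j|-2\delta\ge\tfrac12-2\delta=0.48.$$

(iii) If $|z_j|<1/4$, then $|z_{j+1}|<1/4$. This cannot hold from $j=1$ onward, since then $\|x\|^2\le N/16+\delta^2$. Hence, there is $s\ge1$ such that $|z_j|\ge1/4$ exactly for $j\le s$.

The kernel is spanned by the vector $v$ with $v_1=z_1$ and $v_{j+1}=2z_jv_j$. For $2\le j\le s$, both $z_j$ and $v_j$ are positive. Therefore, $z_jv_j\ge|v_j|/4$ for all $j\le s$. Put $A=\sum_{j\le s}|v_j|$.

If $s<N$, then $z_s^2\le z_{s+1}+\delta<0.26$, so $|v_{s+1}|\le1.02|v_s|$. From there on, $|v_j|$ is at least halved at each step. Consequently, $\sum_{j>s}|v_j|\le3A$ and $\|v\|\le4A$.

Finally, suppose that $z_jv_j<0$. Then $z_i<0$ for some $2\le i\le j$. This gives $|z_i|\le\delta$, and all later coordinates are at most $2\delta$ in absolute value. Hence, $z_jv_j\ge-2\delta|v_j|$ in every case, and

$$\langle z,v\rangle\ge A/4-6\delta A=0.19A\ge\|v\|/25.\qquad\square$$

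### Proof of Theorem 3.1

*The initial residual.* At $x_0$, we have $p=0$ and $r_m=-1/256$, and all other $r_j$ vanish. Moreover,

$$0\le m-\|x_0\|^2\le\sum_{j\le m}2^{j-m+1}\ln16<12.$$

Thus, $0.2N\le|g|\le0.2012N$ and $K|r_m|\le25N/256$, which give $0.2N\le\|G(x_0)\|\le0.224N$. By (3),

$$0<\|F(x_0)\|\le0.23N. \tag{8}$$

For every $x$, we have $\langle u_1,F(x)\rangle\ge(1-\eta)\|x\|^2-N/2$. Hence, $\|x\|^2\le N$ whenever $E(x)\le E(x_0)$, and also on $\Gamma$. At all such points,

$$\|F-G\|\le\frac{\sqrt N}{1000}\le10^{-5}N,\qquad\|J-G'\|\le\frac1{500}. \tag{9}$$

In particular, $E(x)\le E(x_0)$ implies $\|G(x)\|<N/4$. If $K=25N$, this gives $\|r\|,\|p\|\le\delta$ and $|g|\le N/4$. This proves the last assertion of the theorem.

*Condition (a).* Let $x\in\Gamma$. Write $h=\sum_jw_ju_j+h_\perp$, with $h_\perp$ orthogonal to $u_1,\dots,u_N$. Then

$$G'h=2\big(\langle z,w\rangle+\langle p,h_\perp\rangle\big)u_1+K\sum_{j<N}(Dw)_ju_{j+1}+Kh_\perp. \tag{10}$$

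It follows that $\|G'\|\le2\sqrt N+3.02K\le3.06K$.

Suppose that $\|G'h\|\le1$, and decompose $w=a\hat v+w'$ with $w'\perp\hat v$. By Lemma 3.1(ii), the eigenvalues of $DD^T$ are at least $0.48$. Hence, $\|w'\|\le1.5/K$, while $\|h_\perp\|\le1/K$. The first component of (10) and Lemma 3.1(iii) give

$$\frac{|a|}{25}\le\frac12+\frac{1.5\sqrt N}{K}+\frac\delta K\le0.531.$$

Thus, $\|h\|\le14$. By (9), the singular values of $J$ lie in $[1/15,4K]$. This is (a) for $k=60K$, and the corresponding value of $H$ is $32K^2$.

*Condition (b).* On $\Gamma$,

$$\|F\|\le N/4+K\delta\sqrt N+\sqrt N/1000\le K\sqrt N.$$

For a unit vector $h$, we have $G''[h,h]=2u_1-2K\sum_{j<N}w_j^2u_{j+1}$, and

$$h^T\mathcal Hh=\|Jh\|^2+\langle G,G''[h,h]\rangle+\langle F-G,G''[h,h]\rangle+2\langle F,W(h,h)\rangle.$$

The last three terms are bounded in absolute value by $N/2+2\delta K^2$, by $3K\sqrt N/1000$, and by $K/500$, respectively. Their sum is at most $K^2$. Hence, $\|\mathcal H\|\le17K^2\le H$ throughout $\Gamma$.

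*Condition (c).* Let $x\in\mathcal D$ and $x_\alpha=x-\alpha\nabla E(x)$, with $\beta=\alpha K^2\le1/32$. Write $\nabla E=G'^TG+K^2e$. By (9),

$$K^2\|e\|\le\|J-G'\|\|F\|+\|G'\|\|F-G\|\le0.006K\sqrt N,$$

so that $\|e\|\le0.012\delta$. Put $\gamma=2g/K^2$, for which $|\gamma|\le0.02\delta$. Let $e_z$ be the vector of coordinates of $e$ along $u_1,\dots,u_N$, and let $e_\perp$ be its remaining component. By (10), the increment of $z$ is

$$w=-\beta(D^Tr+b),\qquad b=\gamma z+e_z.$$

Here, $\|b\|_\infty\le0.04\delta$, and hence $\|w\|_\infty\le3.1\beta\delta$. The new links are exactly

$$r_j(x_\alpha)=\big((I-\beta DD^T)r\big)_j-\beta(Db)_j-w_j^2.$$

Lemma 3.1(ii) gives $\|I-\beta DD^T\|_\infty\le1-0.48\beta$. Therefore,

$$\|r(x_\alpha)\|_\infty\le(1-0.48\beta)\delta+0.121\beta\delta+10\beta^2\delta^2\le\delta.$$

Similarly, $p(x_\alpha)=(1-\beta(1+\gamma))p-\beta e_\perp$ has norm at most $\delta$.

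It remains to control $g$ and $E$. Let $\bar\alpha\le1/H$ be the largest number such that $x_\alpha\in\Gamma$ for all $0\le\alpha\le\bar\alpha$. The Hessian bound on $\Gamma$ gives $E(x_\alpha)\le E(x)\le E(x_0)$ on this interval. Hence, $|g(x_{\bar\alpha})|<N/4$. This inequality is strict, and the other constraints of $\Gamma$ hold for all $\alpha\le1/H$. By continuity, $\bar\alpha=1/H$, which proves (c). □

### Proof of Lemma 3.2

Suppose that $\|F(x)\|\le\frac12\|F(x_0)\|$. By (8) and (9), we have $\|x\|^2\le N$ and $\|G(x)\|\le0.116N$. Hence,

$$\|x\|^2\ge0.384N,\qquad\|r\|,\|p\|\le0.003\sqrt N.$$

Let $\ell=0.35N$ and $a=(\sum_{j\le\ell}z_j^2)^{1/2}$. The hypothesis gives $\sum_{j>\ell}z_j^2\le1$. Thus, $a^2\ge0.38N$ and $a\ge0.616\sqrt N$. On the other hand, the Cauchy-Schwarz inequality gives

$$a^2=\sum_{j\le\ell}(z_{j+1}-r_j)\le\sqrt\ell\,(a+1+\|r\|)\le0.6\sqrt N\,(a+0.013\sqrt N).$$

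Therefore, $a(a-0.6\sqrt N)\le0.0078N$. The left side is at least $0.616\cdot0.016N>0.009N$, a contradiction. □

### Proof of Theorem 4.1

Proposition 2.1 gives the first upper bound. For the second, evaluations at the origin and at the $n$ coordinate vectors determine $F$. The iteration can then be run without further evaluations.

For the lower bound, let $N$ be the largest multiple of 100 not exceeding $\min\{n/2,(k/3000)^2\}$. Take $K=50\sqrt N$ and $W=0$. For large $k_0$, (1) holds, and the problem is $k$-conditioned for every choice of the $u_j$.

Fix $u_1,\dots,u_m$, and hence $x_0$. Consider an algorithm with $q\le N/50$ evaluations, whose points $y_1,\dots,y_q$ we answer one at a time. When $y_i$ is presented, choose a unit vector $u_{m+i}$ orthogonal to the previous $u_j$ and to $y_1,\dots,y_i$. Answer according to (5), keeping only the terms with $j<m+i$. After the algorithm has stopped, choose the remaining $u_j$ orthogonal to the previous ones, to all the $y_i$, and to $\hat x$. These choices are possible because $N+q+1\le n$.

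Every omitted term vanishes at $y_i$ together with its Jacobian, so all answers agree with the completed system. The output is orthogonal to $u_j$ for $j>m+q$, and $m+q\le0.32N$. By Lemma 3.2, the algorithm fails. □

### Proof of Lemma 5.1

Conditionally on $Z_t(W)$, the vector $(I-\Pi_t)W$ is centered Gaussian with covariance $\nu^2(I-\Pi_t)$. This follows by induction. Given $Z_{t-1}(W)$, the projector $\Pi_t$ is fixed, and $(I-\Pi_{t-1})W$ splits into the independent Gaussian vectors $(\Pi_t-\Pi_{t-1})W$ and $(I-\Pi_t)W$.

The density of the law of $W+S$ with respect to that of $W$ is

$$\exp\!\big(\nu^{-2}(\langle S,W\rangle-\tfrac12\|S\|_F^2)\big).$$

By the preceding observation, its conditional expectation given $Z_t(W)$ is $L_t(S)$. □

### Proof of Lemma 5.2

Condition on all the $u_i$ except $u=u_j$ and its neighbors $\omega=(u_{j-1},u_{j+1})$. The conditioned vectors include $u_1,\dots,u_m$. The other three form a uniform orthonormal triple in a fixed subspace $X$ of dimension $d=n-N+2$. They occur only in

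$$S(u,\omega)=\sum_{i=j-2}^{\min\{j+1,N-1\}}S_i.$$

*Removing four links.* Run the algorithm on $Y-S(u,\omega)$. This input is $W$ plus a fixed tensor, so the run is independent of $(u,\omega)$. From now on, $P_{t-1}$, $P_t$, $\Pi=\Pi_{t-1}$, and $L=L_{t-1}$ refer to this run.

Let $\chi(u,\omega)$ be the indicator that $\|P_{t-1}u_i\|^2\le\tau$ for $j-2\le i\le N$. For fixed $(u,\omega)$, the event in the lemma depends only on the record of the first $t-1$ rounds. By Lemma 5.1, its probability equals

$$\mathbb E_{W,u}\big[\mathbf 1\{\|P_tu\|^2>\tau\}\,M\big],\qquad M=\mathbb E_{\omega\mid u}\big[\chi(u,\omega)L(S(u,\omega))\big].$$

By the Cauchy-Schwarz inequality, this is at most

$$\Pr\big(\|P_tu\|^2>\tau\big)^{1/2}\,\big(\mathbb EM^2\big)^{1/2}. \tag{11}$$

*The first factor.* Fix $W$. Then $P_t$ is a fixed projector of rank at most $q+1$, and $u$ is uniform on the unit sphere of $X$. Let $\xi$ be a standard Gaussian vector in $X$. Its length is independent of its direction, and $\mathbb E\|\xi\|^2=d$. Jensen's inequality gives

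$$\mathbb E\exp\big(d\|P_tu\|^2/4\big)\le\mathbb E\exp\big(\|P_t\xi\|^2/4\big)\le2^{(q+1)/2}.$$

The last step holds because the quadratic form has at most $q+1$ nonzero eigenvalues, all in $[0,1]$. Since $d\ge n/2$ and $q+1\le n\tau/20$, Markov's inequality yields

$$\Pr\big(\|P_tu\|^2>\tau\big)\le2^{(q+1)/2}e^{-n\tau/8}\le e^{-n\tau/10}. \tag{12}$$

*The second factor.* Given $u$, let $\omega'$ be an independent copy of $\omega$. We use primes for the resulting vectors, links, and indicator; thus, $u_i'=u_i$ unless $i=j\pm1$. From the definition of $L$,

$$\mathbb EM^2=\mathbb E\Big[\chi\chi'\,L(S+S')\exp\big(\nu^{-2}\langle\Pi S,\Pi S'\rangle\big)\Big]. \tag{13}$$

For two links $S_i$ and $S_l'$ occurring in $S$ and $S'$, put $\pi=\langle P_{t-1}u_i,P_{t-1}u_l'\rangle$. The definition of $\Pi$ gives

$$\begin{aligned}\langle\Pi S_i,\Pi S_l'\rangle&=K^2\langle u_{i+1},u_{l+1}'\rangle\Big(\langle u_i,u_l'\rangle^2-\big(\langle u_i,u_l'\rangle-\pi\big)^2\Big)\\&=K^2\langle u_{i+1},u_{l+1}'\rangle\,\pi\,\big(2\langle u_i,u_l'\rangle-\pi\big).\end{aligned} \tag{14}$$

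When $\chi\chi'=1$, we have $|\pi|\le\tau$.

Let $\mu$ be the largest absolute value of the four inner products between a member of $\omega$ and a member of $\omega'$. By orthonormality, $|\langle u_a,u_b'\rangle|\le\mu$ unless $a=b\notin\{j-1,j+1\}$. If $i\ne l$, both inner products in (14) are therefore at most $\mu$ in absolute value. If $i=l$, at least one is, because one of $i,i+1$ belongs to $\{j-1,j+1\}$.

In either case, (14) is at most $3K^2\tau(\mu+\tau)$ in absolute value when $\chi\chi'=1$. There are at most 16 pairs of links, and $\nu^{-2}=10^8Nn$. Hence, on this event,

$$\nu^{-2}\langle\Pi S,\Pi S'\rangle\le\lambda(\mu+\tau),\qquad\lambda=Bn\tau.$$

This bound does not depend on $W$. We insert it in (13), drop the indicators, and use $\mathbb E_WL(S+S')=1$. The result is

$$\mathbb EM^2\le e^{\lambda\tau}\,\mathbb Ee^{\lambda\mu}.$$

Given $u$, each of the four inner products is that of two independent uniform unit vectors in dimension $d-1\ge n/2$. Its odd moments vanish, and its even moments are at most those of $\mathcal N(0,1/(d-1))$. Summing the exponential moments over the four products and both signs gives $\mathbb Ee^{\lambda\mu}\le8e^{\lambda^2/n}$. By (7),

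$$\mathbb EM^2\le8\exp\big((B+B^2)n\tau^2\big)\le8e^{n\tau/50}. \tag{15}$$

Substituting (12) and (15) in (11) gives $\sqrt8\,e^{-n\tau/25}$. This bound is uniform in the conditioned vectors, so the lemma follows. □

### Proof of Theorems 5.1 and 5.2

For Theorem 5.1, let $N$ be the largest multiple of 100 not exceeding $(k/3000)^2$, and take $K=50\sqrt N$. For Theorem 5.2, let $N$ be the largest multiple of 100 not exceeding $k/1500$, and take $K=25N$.

In both cases, (1) holds for large $k$, with $60K\le k$ and $K^2N\le k^4$. Thus, $\tau=c_1/k^8$ satisfies (7) for a small absolute constant $c_1$. In particular, $\tau\le N^{-2}$.

*The distribution.* Let $\mathcal G$ be the event that (3) holds and that every entry of every $u_j$ is at most $1/K$ in absolute value.

For unit vectors $a,b,v$, the variable $\langle v,W(a,b)\rangle$ is centered Gaussian with variance at most $\nu^2$. The unit sphere has a $1/6$-net with at most $13^n$ points, by the usual volume bound. The norm of a trilinear form is at most twice its largest absolute value on triples from this net. Since $\eta=10\nu\sqrt n$, condition (3) fails with probability at most $2\cdot13^{3n}e^{-25n/2}\le e^{-n}$.

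The condition on the entries fails with probability at most $2n(N+1)e^{-n/(2K^2)}$, by the same moment comparison as in the preceding proof. Hence, $\Pr(\mathcal G)\ge1/2$ for large $k$ and $n\ge k^{10}$.

We use the law of $(F,x_0)$ conditioned on $\mathcal G$. By Theorem 3.1, its problems are $k$-conditioned. For the second choice of parameters, their region is the entire sublevel set.

*The success probability.* Fix the random seed of the algorithm. If $c$ is small and $k_0$ is large, its budgets satisfy $T\le N/50$ and $q+1\le n\tau/20$; here, we use $n\tau\ge c_1k^2$.

Under the unconditioned law, let $\mathcal B_t$ be the event that $u_j$ is hidden at time $t$ for all $m+2t\le j\le N$. The event $\mathcal B_0$ is certain. If $\mathcal B_{t-1}$ holds and $\mathcal B_t$ fails, the event of Lemma 5.2 occurs for some $j\ge m+2t$. A union bound gives

$$\Pr(\mathcal B_{T+1}\text{ fails})\le3N(T+1)e^{-n\tau/25}\le3N^2e^{-n\tau/25}.$$

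The output lies in the range of $P_{T+1}$, and $m+2(T+1)\le0.35N$. On $\mathcal B_{T+1}$, we therefore have

$$|\langle u_j,\hat x\rangle|\le\sqrt\tau\,\|\hat x\|\le\|\hat x\|/N\qquad\text{for all }0.35N<j\le N.$$

By Lemma 3.2, the algorithm fails on $\mathcal G\cap\mathcal B_{T+1}$. Its success probability given $\mathcal G$ is thus at most

$$6N^2e^{-n\tau/25}\le e^{-n\tau/50}$$

for large $k$. Taking $c\le c_1/50$ and averaging over the seed proves both theorems. □
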